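\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\id}{\mathrm{id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dd}{\mathbf{d}}

\title{Localized stabilization of nonlocal crowd models:\\
a counterexample, and a short proof under weak interaction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a nonlocal continuity equation controlled by Lipschitz vector fields supported in a given open set. A theorem of Pogodaev and Rossi asserts that, if all reference characteristics cross this set, geodesic perturbations of size $\varepsilon$ of an absolutely continuous initial measure can be reduced to size $\varepsilon^{1+\kappa}$. We show that this assertion is false in every dimension. We then give a short proof of stabilization under an additional smallness condition on the interaction during the crossing period. Under that condition, the final error of any sufficiently short geodesic perturbation can be made arbitrarily small.
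\end{abstract}

\section{Introduction}

A large crowd is often represented by a probability measure, and the interaction of its members by a velocity field depending on that measure. When the crowd can be influenced only in one region of space, this leads to the control system
\begin{equation}\label{eq:ce}
\partial_t\mu_t+\nabla_x\cdot\big((V_t(x,\mu_t)+u_t(x))\mu_t\big)=0,\qquad t\in[0,T].
\end{equation}
Its states belong to the space $\cP_c(\R^d)$ of compactly supported probability measures, with the Wasserstein distance $\W$. For a fixed open set $\omega\subset\R^d$, a control is \emph{admissible} if
\[
u\in L^\infty\big([0,T];\Lip(\R^d;\R^d)\big),\qquad \spt(u_t)\subset\omega\quad\text{for all }t.
\]
From now on, $\mu_t$ denotes the \emph{reference trajectory}, that is, the solution with $u=0$ and a given initial value $\varrho_0$. Controlled solutions are written $\mu^u_t$. Pogodaev and Rossi \cite{PR1,PR2} proposed the following notion of stabilization.

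\begin{definition}\label{def:stab}
Let $\kappa>0$. A set $A\subset\cP_c(\R^d)$ is \emph{$\kappa$-stabilized around $\mu_t$} when some $C>0$ has this property: whenever $\varrho\in A$ and $\W(\varrho,\varrho_0)<\varepsilon$, there is an admissible control whose trajectory from $\varrho$ satisfies $\W(\mu^u_T,\mu_T)<C\varepsilon^{1+\kappa}$.
\end{definition}

The sets studied in \cite{PR1} are made of geodesics. Let $\Omega\subset\R^d$ be compact and convex, and let $\varrho_0$ belong to the set $\cP_{ac}(\Omega)$ of absolutely continuous probability measures on $\Omega$. Write $\Pi(\varrho_0)$ for the family of constant speed geodesics $(\varrho_s)_{s\in[0,1]}$ from $\varrho_0$ to points of $\cP_{ac}(\Omega)$, and put
\[
S^\Pi_r(\varrho_0):=\{\varrho_s:\ \varrho_\cdot\in\Pi(\varrho_0),\ 0\le s\le r\}.
\]
The main theorem of that paper \cite[Thm.~1.2]{PR1} states that, under Assumptions $(A_1)$ and $(A_2)$ below, $S^\Pi_r(\varrho_0)$ is $\kappa$-stabilized for some $\kappa,r>0$. \emph{That statement is false, so it cannot be proved at full strength.} We refute it, and then give a short proof of a corrected statement.

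The closest earlier results concern fields $V=V(x)$ without interaction, for which Duprez, Morancey and Rossi established approximate controllability \cite{DMR1} and studied the minimal time \cite{DMR2}. In \cite[Rem.~1.2]{PR2} it is noted that such results give every exponent $\kappa$, for a dense set of data, when $V=V(x)$ or $\omega=\R^d$. The same remark identifies the difficulty of the general case: the interaction keeps moving mass that has already left $\omega$. Our counterexample shows that this effect can defeat every control. Recent work with other kinds of actuation includes \cite{KM,GPS}. We know of no earlier correction of \cite{PR1}.

\subsection{Assumptions and main results}

\noindent\textbf{Assumption $(A_1)$:} The field $V\colon[0,T]\times\R^d\times\cP_c(\R^d)\to\R^d$ is measurable in $t$, and there are constants $M>0$ and $K,L\in[0,M]$ such that, for all values of the arguments,
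\[
|V_t(x,\nu)|\le M,\qquad |V_t(x,\nu)-V_t(x',\nu')|\le L|x-x'|+K\,\W(\nu,\nu').
\]
This is the hypothesis of \cite{PR1}, with the two Lipschitz constants named separately. Let $X_t$ be the flow of $(t,x)\mapsto V_t(x,\mu_t)$ with $X_0=\id$.

\medskip
\noindent\textbf{Assumption $(A_2)$:} Every $x\in\spt(\varrho_0)$ satisfies $X_t(x)\in\omega$ at some time $t\in(0,T)$.

\begin{theorem}\label{thm:false}
For every $d\ge1$ there are data $V,\omega,\Omega,\varrho_0$ satisfying $(A_1)$ and $(A_2)$, with $M=1$, $T=11$ and $\varrho_0$ uniform on a box, and a geodesic $\varrho_\cdot\in\Pi(\varrho_0)$, such that for all $\varepsilon\in(0,1]$ and all admissible trajectories starting from $\varrho_\varepsilon$,
\[
\W(\varrho_\varepsilon,\varrho_0)=\varepsilon,\qquad \W(\mu^u_T,\mu_T)\ge\varepsilon/5 .
\]
For these data, there are no $\kappa,r>0$ for which $S^\Pi_r(\varrho_0)$ is $\kappa$-stabilized.
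\end{theorem}

An extra hypothesis is therefore needed. Ours limits the interaction while the crowd passes through $\omega$.

\medskip
\noindent\textbf{Assumption $(A_3)$:} There are $0\le a<b\le T$ such that every $x\in\spt(\varrho_0)$ satisfies $X_t(x)\in\omega$ at some time $t\in(a,b)$, and
\[
q:=K\int_0^{b-a}e^{Lt}\,dt<1 .
\]

If $V$ does not depend on the measure, or if $MT<\log2$, then $(A_3)$ is equivalent to $(A_2)$. It also holds, for any strength of interaction, if $\spt(\mu_t)\subset\omega$ at some time $t\in(0,T)$: take a short interval around that time.

Under $(A_3)$ we fix a \emph{crossing depth} $\ell>0$, meaning that
\begin{equation}\label{eq:depth}
\text{for each }x\in\spt(\varrho_0)\text{ there is }t\in(a,b)\text{ with }B_{2\ell}(X_t(x))\subset\omega .
\end{equation}
Such an $\ell$ exists because the open sets $\{x:\overline B_{1/j}(X_t(x))\subset\omega\text{ for some }t\in(a,b)\}$ increase with $j$ and cover the compact set $\spt(\varrho_0)$.

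\begin{theorem}\label{thm:main}
Assume $(A_1)$ and $(A_3)$, let $\varrho_0\in\cP_{ac}(\Omega)$, and put $\delta:=(1-q)e^{-2MT}\ell$. Let $F$ be a Borel map such that $|F-\id|\le\delta$ holds $\varrho_0$-a.e.\ and $\varrho:=F_\sharp\varrho_0$ is absolutely continuous. Then the admissible trajectories starting from $\varrho$ satisfy
\[
\inf_u\W(\mu^u_T,\mu_T)=0 .
\]
In particular, for $r=\min\{1/2,\ \delta/\diam\Omega\}$, the set $S^\Pi_r(\varrho_0)$ is $\kappa$-stabilized around $\mu_t$ for every $\kappa>0$, with $C=1$.
\end{theorem}

The rate is better than the one claimed in \cite{PR1}, but the theorem is weaker than that claim in two respects. It assumes $(A_3)$, and $r$ depends on $q$ and $\ell$ rather than only on $\Omega,T,M,\omega,\spt(\varrho_0)$. By Theorem~\ref{thm:false}, the smallness condition cannot be dropped. By Example~\ref{ex:depth}, the claimed uniformity of the constants fails even without interaction. We give no bound on the size of the controls, and Definition~\ref{def:stab} asks for none.

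The proof has two steps. First, inside a ball contained in $\omega$, a short strong control approximates any rearrangement of a density, so particles may be treated as if they could jump there. Second, each particle jumps once, from the path leaving its perturbed position to the path arriving at its target. A contraction makes these paths consistent with the field they generate. This replaces the resolvents, convex extensions and stability of optimal maps used in \cite{PR1}, together with the construction imported from \cite{PR2}, which involves matrix differential equations, bi-Lipschitz inversion and smoothing of $V$. No result of either paper is used.

The individual tools are classical. The rearrangement is Moser's argument \cite{Moser}; see \cite{KL} for a control-theoretic version, and \cite[Prop.~3.1]{DMR1} for a similar statement proved by cutting the measures into cells. The covering of the support follows \cite[Lem.~3.1]{DMR1}. Freezing the measure to obtain a fixed point problem is standard for mean-field equations \cite{Dob}. Concentrating a control on a short interval, and matching forward with backward solutions, are familiar devices of control theory; backward solutions are used for a nonlocal traffic model in \cite{BCDKP}.

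\subsection*{Notation}

\begin{tabular}{ll}
$B_r(x)$, $\overline B_r(x)$ & open and closed Euclidean balls\\
$e_1$ & the first coordinate vector of $\R^d$\\
$f_\sharp\sigma$ & the image of the measure $\sigma$ under the map $f$\\
$\sigma|_E$ & the restriction of $\sigma$ to the set $E$\\
$\|\cdot\|_{TV}$ & the total variation norm
\end{tabular}

\section{Wasserstein space, geodesics and flows}

This section recalls the standard facts needed in the proofs.

\subsection{Basic properties}

The quantity $\W(\sigma,\sigma')$ is the least value of $\|Y-Y'\|_{L^2}$ over random vectors with laws $\sigma$ and $\sigma'$. Consequently,
\begin{equation}\label{eq:push}
\W(f_\sharp\sigma,g_\sharp\sigma)\le\|f-g\|_{L^2(\sigma)},\qquad
\W(f_\sharp\sigma,f_\sharp\sigma')\le\Lip(f)\,\W(\sigma,\sigma').
\end{equation}
The first inequality is an equality when $\sigma$ is uniform on an interval and $f,g$ are real and nondecreasing \cite[Thm.~2.18]{Vil}. If $\sigma$ and $\sigma'$ agree outside a ball $B$, leaving their common mass in place gives
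\begin{equation}\label{eq:tv}
\W^2(\sigma,\sigma')\le(\diam B)^2\,\|\sigma-\sigma'\|_{TV}.
\end{equation}

For $\varrho_0,\varrho_1\in\cP_{ac}(\Omega)$, the unique geodesic between them is $\varrho_s=F_{s\sharp}\varrho_0$, where $F_s=(1-s)\id+s\nabla\phi$ and $\phi$ is convex \cite[Thm.~6.2.4 and Sec.~7.2]{AGS}. We need only the following consequence, whose second part is due to McCann \cite{McC}.

\begin{lemma}\label{lem:geo}
For $0\le s<1$, one has $|F_s-\id|\le s\diam\Omega$ $\varrho_0$-a.e., and $\varrho_s$ is absolutely continuous.
\end{lemma}

\begin{proof}
On a set of full $\varrho_0$-measure, $\nabla\phi(x)$ exists and both $x$ and $\nabla\phi(x)$ lie in $\Omega$. This gives the bound. On the same set, monotonicity of $\nabla\phi$ yields $|F_s(x)-F_s(y)|\ge(1-s)|x-y|$. The inverse of $F_s$ there is Lipschitz, so it sends Lebesgue null sets to null sets.
\end{proof}

\subsection{Flows}

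Let $\nu_t$ be a Borel curve of probability measures supported in a common compact set. Denote by $\Phi^\nu_{s,t}$ the flow of $(t,x)\mapsto V_t(x,\nu_t)$ from time $s$ to time $t$, in either direction. It is $e^{L|t-s|}$-Lipschitz and has inverse $\Phi^\nu_{t,s}$, so it preserves absolute continuity. For two such curves on $[a,b]$, Gr\"onwall's inequality gives
\begin{equation}\label{eq:frozen}
\sup_x|\Phi^\nu_{s,t}(x)-\Phi^{\nu'}_{s,t}(x)|\le q\,\dd(\nu,\nu')\quad(s,t\in[a,b]),
\qquad \dd(\nu,\nu'):=\sup_{a\le t\le b}\W(\nu_t,\nu'_t).
\end{equation}

Under $(A_1)$, equation \eqref{eq:ce} has a unique solution for each initial value and admissible control, and that solution is transported by the flow of its own velocity field; see, e.g., \cite{PicR}. We call solutions with $u=0$ \emph{free}. Thus $\nu$ is free on an interval starting at $s$ exactly when $\nu_t=(\Phi^\nu_{s,t})_\sharp\nu_s$ there. If $\nu,\nu'$ are free and $Y,Y'$ have laws $\nu_s,\nu'_s$, then
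\begin{equation}\label{eq:free}
\|\Phi^\nu_{s,t}(Y)-\Phi^{\nu'}_{s,t}(Y')\|_{L^p}\le e^{2M(t-s)}\|Y-Y'\|_{L^p},\qquad t\ge s,\quad p\in\{2,\infty\}.
\end{equation}
This is again Gr\"onwall's inequality, since the left side bounds $\W(\nu_t,\nu'_t)$.

\section{Main results}

We first prove Theorem~\ref{thm:main}. The proof of Theorem~\ref{thm:false} is independent of it.

\subsection{Stabilization under weak interaction}

\begin{definition}
Fix an initial measure $\varrho$. The \emph{attainable set} $\cR_t$ is the closure, in $(\cP_c(\R^d),\W)$, of the set of values $\mu^u_t$ of admissible trajectories starting from $\varrho$.
\end{definition}

\begin{lemma}\label{lem:reach}
Assume $(A_1)$.
\begin{enumerate}
\item[(i)] If $\nu$ is free on $[s,t]$ and $\nu_s\in\cR_s$, then $\nu_t\in\cR_t$.
\item[(ii)] Let $t>0$, and let $\sigma,\sigma'\in\cP_c(\R^d)$ be absolutely continuous and agree outside an open ball $B\subset\omega$. If $\sigma\in\cR_t$, then $\sigma'\in\cR_t$.
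\end{enumerate}
\end{lemma}

\begin{proof}
For (i), switch the controls off after time $s$ and apply \eqref{eq:free} with $p=2$.

For (ii), fix $\eta>0$. Since $\sigma(B)=\sigma'(B)$, the densities of $\sigma|_B$ and $\sigma'|_B$ are within $\eta$, in $L^1(B)$, of functions
\[
p_0=\lambda+f_0,\qquad p_1=\lambda+f_1,
\]
where $\lambda>0$ is a constant and $f_0,f_1\in C_c^\infty(B)$ are nonnegative with equal integrals. Every function in $C_c^\infty(B)$ with zero integral is the divergence of a field in $C_c^\infty(B;\R^d)$; this is the Poincar\'e lemma with compact supports \cite[\S4]{BT}. Write $p_0-p_1=\nabla\cdot\xi$ accordingly, and set
\[
p_s:=(1-s)p_0+sp_1,\qquad v_s:=\xi/p_s,\qquad s\in[0,1].
\]
The field $v$ is smooth and compactly supported in $B$, and $\partial_sp_s+\nabla\cdot(v_sp_s)=0$. Its time-one flow $\Psi$ therefore carries the density $p_0$ on $B$ to $p_1$ and fixes all points outside $B$. Taking images does not increase total variation, so
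\begin{equation}\label{eq:moser}
\|\Psi_\sharp\sigma-\sigma'\|_{TV}\le2\eta .
\end{equation}

Given an admissible $u$ and $0<h<t$, let $u^h$ be the admissible control obtained by replacing $u$ on $[t-h,t]$ with
\[
u^h_{t-h+hs}:=v_s/h,\qquad s\in[0,1].
\]
In the time variable $s$, a particle then satisfies $|y'-v_s(y)|\le hM$. Hence $|y(1)-\Psi(y(0))|\le hMe^\Lambda$, where $\Lambda:=\max_s\Lip(v_s)$. Since $\Lip(\Psi)\le e^\Lambda$, \eqref{eq:push} gives
\[
\W\big(\mu^{u^h}_t,\Psi_\sharp\sigma\big)\le e^\Lambda\big(hM+\W(\mu^u_{t-h},\sigma)\big)
\ \xrightarrow[h\to0]{}\ e^\Lambda\,\W(\mu^u_t,\sigma).
\]
The constant $\Lambda$ does not depend on $u$, and $\sigma\in\cR_t$. It follows that $\Psi_\sharp\sigma\in\cR_t$. Letting $\eta\to0$ and using \eqref{eq:moser} and \eqref{eq:tv}, we obtain $\sigma'\in\cR_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We must show that $\mu_T\in\cR_T$. The assertion about $S^\Pi_r(\varrho_0)$ then follows from Lemma~\ref{lem:geo}. Particles are labelled by points of $\spt(\varrho_0)$, and $\|\cdot\|$ denotes the norm of $L^\infty(\varrho_0)$.

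Let $\tilde\mu$ be the free solution starting from $\varrho$, and put $G:=\Phi^{\tilde\mu}_{0,a}\circ F$. Then $G_\sharp\varrho_0=\tilde\mu_a$ is absolutely continuous and lies in $\cR_a$. By \eqref{eq:free}, $\|G-X_a\|\le e^{2Ma}\delta$.

By \eqref{eq:depth} and compactness, there are a finite Borel partition $E_1,\dots,E_n$ of $\spt(\varrho_0)$, points $c_k$, and times $a<t_1\le\dots\le t_n<b$ such that
\begin{equation}\label{eq:cover}
B_{2\ell}(c_k)\subset\omega,\qquad |X_{t_k}-c_k|<\ell\quad\text{on }E_k .
\end{equation}
Set $t_0:=a$ and $t_{n+1}:=b$. The particles of $E_k$ will jump at time $t_k$.

\smallskip
\emph{A trajectory with jumps.}
Let $D$ be the closed $(\delta+2MT)$-neighbourhood of $\spt(\varrho_0)$. The Borel curves $\nu$ on $[a,b]$ of probability measures on $D$ form a complete metric space under $\dd$. For such a curve, define the forward and backward paths
\[
Y^\nu_t:=\Phi^\nu_{a,t}\circ G,\qquad Z^\nu_t:=\Phi^\nu_{b,t}\circ X_b,
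\]
which stay in $D$. For $k=0,\dots,n$, let
\[
\sigma^{\nu,k}_t:=(Z^\nu_t)_\sharp\big(\varrho_0|_{E_1\cup\dots\cup E_k}\big)+(Y^\nu_t)_\sharp\big(\varrho_0|_{E_{k+1}\cup\dots\cup E_n}\big).
\]
These probability measures are absolutely continuous, being dominated by $(\Phi^\nu_{b,t})_\sharp\mu_b+(\Phi^\nu_{a,t})_\sharp\tilde\mu_a$. Define a piecewise continuous curve $\Gamma\nu$ by
\[
(\Gamma\nu)_t:=\sigma^{\nu,k}_t\quad\text{for }t_k\le t<t_{k+1},\qquad (\Gamma\nu)_b:=\sigma^{\nu,n}_b=\mu_b .
\]
By \eqref{eq:push} and \eqref{eq:frozen}, $\dd(\Gamma\nu,\Gamma\nu')\le q\,\dd(\nu,\nu')$. Since $q<1$, the map $\Gamma$ has a fixed point. We call it $\nu$ and write $\sigma^k:=\sigma^{\nu,k}$.

For the reference curve we have $Z^\mu_t=X_t$ and
\[
\|Y^\mu_t-X_t\|\le e^{L(b-a)}e^{2Ma}\delta\le(1-q)\ell .
\]
Thus $\dd(\Gamma\mu,\mu)\le(1-q)\ell$, which implies $\dd(\nu,\mu)\le\ell$. Applying \eqref{eq:frozen} once more,
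\begin{equation}\label{eq:near}
\|Y^\nu_t-X_t\|\le\ell,\qquad\|Z^\nu_t-X_t\|\le\ell,\qquad t\in[a,b].
\end{equation}

\smallskip
\emph{The trajectory is attainable.}
The curve $\sigma^k$ is transported by $\Phi^\nu$ and equals $\nu$ on $[t_k,t_{k+1})$, so it is free on $[t_k,t_{k+1}]$. For $k\ge1$, the measures $\sigma^{k-1}_{t_k}$ and $\sigma^k_{t_k}$ differ only in the positions of the particles of $E_k$. By \eqref{eq:cover} and \eqref{eq:near}, both positions lie in $B_{2\ell}(c_k)$, so the two measures agree outside this ball.

Start from $\sigma^0_a=\tilde\mu_a\in\cR_a$ and apply parts (i) and (ii) of Lemma~\ref{lem:reach} alternately. This gives $\mu_b=\sigma^n_b\in\cR_b$. A last application of (i) gives $\mu_T\in\cR_T$.
\end{proof}

\subsection{Counterexamples}

In the following model the whole crowd slows down when it departs from its schedule. To arrive on time, its front must leave $\omega$ with a head start equal to the delay still to come. That head start is itself a departure from the schedule, and it causes more delay than it makes up for.

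\begin{proof}[Proof of Theorem~\ref{thm:false}]
Take
\[
T=11,\qquad\omega=(0,1)\times\R^{d-1},\qquad\Omega=[-11,0]\times[0,1]^{d-1},
\]
and let $\varrho_0$ be uniform on $[-10,0]\times[0,1]^{d-1}$. Let $\mu_t$ and $\varrho_\varepsilon$ be the translates of $\varrho_0$ by $te_1$ and by $-\varepsilon e_1$, respectively, and define
\[
V_t(x,\nu):=\big(1-\min\{1,\W(\nu,\mu_t)\}\big)e_1 .
\]
Then $(A_1)$ holds with $M=K=1$ and $L=0$. The curve $\mu_t$ is the reference trajectory, and $X_t(x)=x+te_1$. Assumption $(A_2)$ holds with $t=\frac12-x_1$. Comparing barycentres shows that $\W(\varrho_\varepsilon,\varrho_{\varepsilon'})=|\varepsilon-\varepsilon'|$, so $(\varrho_\varepsilon)_{\varepsilon\in[0,1]}$ belongs to $\Pi(\varrho_0)$.

Fix $\varepsilon\in(0,1]$ and any admissible trajectory starting from $\varrho_\varepsilon$. Introduce the error, the loss of speed and the accumulated delay:
\[
W(t):=\W(\mu^u_t,\mu_t),\qquad w(t):=\min\{1,W(t)\},\qquad\theta(t):=\int_0^tw(s)\,ds .
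\]

\smallskip
\emph{A speed limit.}
The function $H(z):=\min\{z,0\}+\max\{z-1,0\}$ is nondecreasing and $1$-Lipschitz, and it vanishes on $[0,1]$. Let $y(t)$ be the path of a particle. While it is in $\omega$, the quantity $H(y_1(t))$ is constant. Outside $\omega$, its velocity is $(1-w(t))e_1$. In both cases $\frac{d}{dt}H(y_1(t))\le1-w(t)$ almost everywhere.

Let $m$ be the uniform probability measure on $(-10,0)$. Let $Q_t\colon(-10,0)\to\R$ be the left-continuous nondecreasing function that carries $m$ to the law of $H(y_1)$ under $\mu^u_t$; it is a rescaled quantile function. Quantile functions respect pointwise inequalities between random variables and commute with adding constants. Therefore
\begin{equation}\label{eq:speed}
Q_0(z)=z-\varepsilon,\qquad Q_t\le Q_s+(t-s)-\big(\theta(t)-\theta(s)\big)\quad\text{for }s\le t .
\end{equation}
The corresponding function for $\mu_t$ is $z\mapsto H(z+t)$. Put $g_t(z):=Q_t(z)-H(z+t)$. By \eqref{eq:push} and its equality case,
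\begin{equation}\label{eq:lower}
W(t)\ge\|g_t\|_{L^2(m)}\ge\int|g_t|\,dm .
\end{equation}

\smallskip
\emph{The front and the rear.}
The intervals $I_-:=(-10,-8)$ and $I_+:=(-2,0)$ each have $m$-measure $1/5$. We have $H(z+t)=z+t$ on $I_-$ for $t\le8$, and $H(z+t)=z+t-1$ on $I_+$ for $t\ge3$. Let $t\in[3,8]$. Applying \eqref{eq:speed} on $[0,t]$, $[t,T]$ and $[0,T]$ gives, respectively,
\begin{alignat}{2}
g_t&\le-\varepsilon-\theta(t)&\qquad&\text{on }I_-,\label{eq:rear}\\
g_t&\ge g_T+\theta(T)-\theta(t)&&\text{on }I_+,\label{eq:front}\\
g_T&\le1-\varepsilon-\theta(T)&&\text{on }I_+.\label{eq:total}
\end{alignat}
Let $\eta$ be the average of $|g_T|$ over $I_+$. By \eqref{eq:lower}, $W(T)\ge\eta/5$, so it suffices to prove that $\eta\ge\varepsilon$.

Suppose that $\eta<\varepsilon$. Averaging \eqref{eq:total} gives $\theta(T)\le1-\varepsilon+\eta<1$. For $t\in[3,8]$, inequalities \eqref{eq:lower}--\eqref{eq:front} give
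\[
5W(t)\ge\big(\varepsilon+\theta(t)\big)+\big(\theta(T)-\theta(t)-\eta\big)>\theta(T).
\]
Together, these two bounds show that $w(t)>\theta(T)/5$ on $[3,8]$. Hence
\[
\theta(T)\ge\int_3^8w(t)\,dt>\theta(T),
\]
a contradiction. Thus $W(T)\ge\varepsilon/5$.

If $S^\Pi_r(\varrho_0)$ were $\kappa$-stabilized, we would get $\varepsilon/5<C(2\varepsilon)^{1+\kappa}$ for all $\varepsilon\in(0,r]$, which fails as $\varepsilon\to0$.
\end{proof}

\begin{remark}
The perturbation above is the flow of the constant field $-e_1$. It is also a regular perturbation in the sense of \cite[Def.~3.1]{PR1}, with $\Psi_\varepsilon=\id+\varepsilon e_1$. The example therefore also refutes \cite[Thm.~1.3]{PR2} and \cite[Thm.~3.2]{PR1}. The latter is the result imported from \cite{PR2} on which the proof in \cite{PR1} rests. All these statements are cited from the arXiv versions.

With $(a,b)=(0,11)$, the example has $q=11$. So the condition $q<1$ in Theorem~\ref{thm:main} cannot be relaxed to $q\le11$. We do not determine the best threshold.
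\end{remark}

Finally, the constants cannot depend only on $\Omega,T,M,\omega$ and $\spt(\varrho_0)$, even when $q=0$.

\begin{example}[the crossing depth matters]\label{ex:depth}
Let $d=1$, $T=1$, $M=2$, $\omega=(0,1)$ and $\Omega=[-2,0]$. For $\beta\in(0,1/2)$, take $V\equiv1+\beta$ and an absolutely continuous $\varrho_0$ with support $[-1,0]$ and half of its mass in $[-1,-1+\beta]$. Assumptions $(A_1)$--$(A_3)$ hold with $K=0$.

Translate $\varrho_0$ to the left by $\varepsilon=2\beta$. The result lies in $S^\Pi_r(\varrho_0)$ once $\varepsilon\le r$. Half of its mass never enters $\omega$ and ends in $(-\infty,0]$, whereas $\mu_T$ is supported in $[\beta,1+\beta]$. Every admissible control thus leaves an error of at least $\beta/\sqrt2>\varepsilon/4$. Letting $\beta\to0$ shows that no single choice of $\kappa,r,C$ works for the whole family.
\end{example}

\end{document}
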